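\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Square-Root Limits of Match and Decode\\ for Generalized Sparse Regression Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Generalized sparse regression codes transmit a modulated sum of $K$ unit norm columns of an $N\times L$ dictionary. Sinha and Kannu showed that their greedy match and decode (MAD) algorithm recovers every noiseless BPSK or QPSK codeword when $K<(1+1/\mu)/2$, where $\mu$ is the mutual coherence. For $L\gg N$ this is at best about $\sqrt N/2$. We determine how far this guarantee can be improved as $N$ grows. Let $n$ be the real block length, so that $n=N$ for BPSK and $n=2N$ for QPSK. For sub-block free encoding, we prove that on \emph{every} dictionary with $L/N^{3/2}\to\infty$, MAD fails on some codeword of sparsity at most $(2+o(1))\sqrt n$. When $\mu\to0$, the limit is $(1+o(1))\sqrt n$. It then needs only $L/N\to\infty$, and it also holds for parallel MAD with any number of paths. Subsets of mutually unbiased bases with $N^{2-o(1)}$ columns attain this limit when $n$ is a power of $4$. Hence, among dictionaries of vanishing coherence, the guarantee can be improved by exactly a factor of $2$ for BPSK and $2\sqrt2$ for QPSK. For sub-block structure encoding with balanced sub-blocks, dictionaries of spectral norm $O(\sqrt{L/N})$, $L/N\to\infty$ and $K=o(N/\ln N)$, the limit for MAD is $(1+o(1))\mu\sqrt{Nn}$, and the constant is again the best possible.
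\end{abstract}

\section{Introduction}

Sparse regression codes (SPARC) achieve the capacity of the additive white Gaussian noise channel with codewords that are sums of a few columns of a dictionary matrix \cite{joseph}. The chosen columns can carry further bits through PSK symbols \cite{hsieh}. In both forms, decoding is a sparse recovery problem whose non-zero coefficients come from a known finite alphabet.

Sinha and Kannu \cite{sinha} introduced generalized SPARC (GSPARC) for short block lengths, with $N\times L$ dictionaries built from Gold codes and mutually unbiased bases (MUB). Their sub-block structure encoding (SSE) takes one column from each of $K$ sub-blocks, and their sub-block free encoding (SFE) takes any $K$ columns. They decode with the greedy match and decode (MAD) algorithm and its parallel version (PMAD). For BPSK and QPSK, their Theorem~2 states that MAD recovers every noiseless codeword if
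\begin{equation}
K<\frac{1+\mu}{2\mu}, \label{eq:source}
\end{equation}
where $\mu$ is the mutual coherence. As they note, this is also Tropp's condition for orthogonal matching pursuit (OMP) with arbitrary coefficients \cite{tropp}. By the Welch bound \cite{welch}, it stops at about $\sqrt N/2$ when $L\gg N$.

The Welch bound limits the sufficient condition \eqref{eq:source}, but it says nothing about the decoder itself. Convex programming recovers all signals of nearly linear sparsity on suitable random dictionaries \cite{candes}, and explicit restricted isometries now reach sparsity $N^{2/3-o(1)}$ \cite{kummerle}. For greedy methods, the closest negative results known to us concern particular matrices. There are dictionaries for which the coherence condition is sharp \cite{cai}, and dictionaries with restricted isometry constant $1/\sqrt K$ on which OMP fails \cite{mo}. Rauhut \cite{rauhut} ruled out uniform greedy recovery from a nearly linear number of random Fourier samples. Average case results such as \cite{schnass} go beyond $\sqrt N$, but do not cover every signal. These works leave open whether a well designed dictionary lets MAD exploit the finite alphabet and decode every codeword far beyond $\sqrt N$.

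In our work, we show that this is impossible for SFE with sufficiently many columns, and we find the best constant for dictionaries of vanishing coherence. Let $n$ denote the real block length. Our contributions are as follows.

We prove that on every dictionary with $L/N^{3/2}\to\infty$, MAD fails on an SFE codeword of sparsity at most $(2+o(1))\sqrt n$ (Theorem~\ref{thm:mad}). Nothing is assumed about the coherence or the spectrum. The proof considers random codewords whose mean is a multiple of an unused column, and minimizes their mean energy.

We prove that when $\mu\to0$ and $L/N\to\infty$, PMAD fails on some SFE codeword at each sparsity from $(1+o(1))\sqrt n$ to $N$, however many paths it uses (Theorem~\ref{thm:pmad}).

We show that a random subset of the MUB dictionary, with $N^{2-o(1)}$ columns, lets MAD decode every codeword up to sparsity $(1-o(1))\sqrt n$ when $n$ is a power of $4$ (Theorem~\ref{thm:thin} and Corollary~\ref{cor:mub}). This is twice the best value of \eqref{eq:source} for BPSK, and $2\sqrt2$ times that value for QPSK.

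We also treat SSE, with balanced sub-blocks, dictionaries of spectral norm $O(\sqrt{L/N})$, $L/N\to\infty$ and $K=o(N/\ln N)$. Here the limit for MAD is $(1+o(1))\mu\sqrt{Nn}$ (Theorem~\ref{thm:sse}), and the constant cannot be lowered. Unlike \eqref{eq:source}, this limit increases with the coherence.

All our results concern noiseless recovery of every codeword, as \eqref{eq:source} does. Their constants are sharp only asymptotically, and they do not bound the block error rates simulated in \cite{sinha}.

Section~\ref{sec:model} fixes the notation. Section~\ref{sec:decoy} constructs the random codewords, and Section~\ref{sec:limits} derives the limits for MAD and PMAD. Section~\ref{sec:dict} gives the matching dictionaries. Section~\ref{sec:sse} treats SSE, and Section~\ref{sec:conc} concludes.

\section{Generalized SPARC and Greedy Decoding}\label{sec:model}

\subsection{Encoding Schemes}

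The dictionary $A$ has $N$ rows and $L>N$ unit norm columns $a_1,\dots,a_L$. Its coherence is $\mu=\max_{k\ne l}|a_l^*a_k|$ and its spectral norm is $\|A\|$. We consider two settings.
\begin{itemize}
\item BPSK: $A$ is real, the symbols are $\pm1$, and we put $c=1$.
\item QPSK: $A$ is complex, the symbols are $\pm1,\pm\mathrm i$, and we put $c=1/\sqrt2$.
\end{itemize}
In both, the real block length is $n=N/c^2$, and every scalar (real for BPSK) of modulus at most $c$ is the mean of a random symbol. We use the real inner product $\ip{u}{v}=\mathrm{Re}(v^*u)$, and we write
\begin{equation}
W=\sqrt{\frac{N(L-1)}{L-N}}\ \ge\ \sqrt N .
\end{equation}
The Welch bound is $\mu\ge1/W$. If $L/N\to\infty$, then $W/c=(1+o(1))\sqrt n$.

An \emph{atom} is a column index $k$ together with a symbol $\beta$, and we denote it by the vector $\beta a_k$. The negative of an atom is an atom. A \emph{message} of sparsity $K$ is a set $S$ of $K$ atoms on distinct columns, and its codeword is $y_S=\sum_{u\in S}u$. In SFE all messages are allowed; we ignore the rounding of their number to a power of two. In SSE the columns are partitioned into $K$ sub-blocks, and a message has one atom in each. We consider SFE unless stated otherwise.

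\subsection{Decoding Algorithms}

MAD starts with the residual $r=y_S$. In each of $K$ iterations it selects an atom $u$ of largest \emph{score} $\ip{u}{r}$ among the columns not yet discarded. It subtracts $u$ from $r$ and discards the column of $u$ (for SSE, its whole sub-block). This is the rule of \cite{sinha}, because all symbols have the same modulus. Ties are broken by any fixed rule. Decisions are never revised, so MAD decodes $S$ only if every selected atom lies in $S$. We let $K^*(A)$ be the largest $K$ such that MAD decodes every message of sparsity at most $K$.

PMAD with $T$ paths takes the $T$ best columns in the first iteration, each with its best symbol. It continues each path with MAD and outputs the result closest to the observation. For $T=1$ it is MAD.

Large correlations alone do not make MAD fail. For instance, take real columns with all pairwise inner products equal to $\mu\in[0,1)$, and a non-zero $x\in\{0,\pm1\}^L$. The score of $\beta a_k$ against $Ax$ is $\beta((1-\mu)x_k+\mu\sum_l x_l)$. Only correct atoms maximize it, so MAD succeeds at every sparsity. This example needs $N\ge L$. Our task is to show that the correct atoms cannot always support one another in this way when $L\gg N$.

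\section{Construction of Decoy Ensembles}\label{sec:decoy}

\subsection{Synthesizing an Unused Column}

We first write one column as a well spread combination of the others.

\begin{lemma}\label{lem:flat}
There are an index $j$ and scalars $w_k$ such that
\[
a_j=\sum_{k\ne j}w_ka_k,\qquad \sum_{k\neq j}|w_k|\le W,\qquad |w_k|\le\frac{N}{L-N}.
\]
\end{lemma}

This follows from the rescaling of Barthe \cite{barthe} and Forster \cite{forster}. The Appendix gives a full proof. We fix this $j$ and call the atom $d=a_j$ the \emph{decoy}.

A \emph{$(t,p)$-ensemble} is a probability distribution on messages of sparsity $K$ which never uses column $j$, uses each other column with probability at most $p$, and satisfies
\begin{equation}
\E\,y_S=t\,d. \label{eq:mean}
\end{equation}

\begin{lemma}\label{lem:ens}
A $(t,p)$-ensemble exists if
\[
0<t\le\frac{cK}{W},\qquad \max\Big\{\frac{tN}{c(L-N)},\frac{K}{L-1}\Big\}\le p\le1 .
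\]
\end{lemma}

\begin{proof}
The $L-1$ numbers $t|w_k|/c$ are at most $p$, and their sum is at most $K\le p(L-1)$. Increase them to numbers $\pi_k\le p$ with sum $K$. The vertices of the polytope $\{\pi\in[0,1]^{L-1}:\sum_k\pi_k=K\}$ are the indicator vectors of $K$-sets. Hence some random set of exactly $K$ columns contains each $k\ne j$ with probability $\pi_k$. Give each chosen column $k$ a random symbol with mean $tw_k/\pi_k$, a scalar of modulus at most $c$. Then $\E y_S=\sum_k tw_ka_k=td$.
\end{proof}

\subsection{Ensembles of Minimum Energy}

The $(t,p)$-ensembles form a compact set. In the rest of this section we fix one that minimizes $\E\|y_S\|^2$, and we let $\mathcal S$ be its support. The next lemma is an analogue of cyclical monotonicity in optimal transport \cite{villani}.

\begin{lemma}\label{lem:cycle}
Let $S_1,\dots,S_m\in\mathcal S$ and $u_i\in S_i$, and put $u_0=u_m$. Suppose that for each $i$, the message $S_i$ does not use the column of $u_{i-1}$. Then
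\[
\sum_{i=1}^m\ip{u_i-u_{i-1}}{y_{S_i}}\le\frac12\sum_{i=1}^m\|u_i-u_{i-1}\|^2 .
\]
\end{lemma}

\begin{proof}
Replacing $u_i$ by $u_{i-1}$ in $S_i$ gives a message $S_i'$ of sparsity $K$. For each $i$, move a small probability $\alpha>0$ from $S_i$ to $S_i'$. Every atom occurs with the same probability as before, so the result is a $(t,p)$-ensemble. The mean energy changes by
\[
\alpha\sum_{i=1}^m\big(\|u_i-u_{i-1}\|^2-2\ip{u_i-u_{i-1}}{y_{S_i}}\big),
\]
and by minimality this is non-negative.
\end{proof}

We now show that $t$ must be small if every message in $\mathcal S$ has an atom which keeps up with the decoy. Let $\mathcal U$ be the set of atoms on the columns other than $j$, and put
\[
\delta(u)=1-\ip{d}{u}=\tfrac12\|d-u\|^2 .
\]
We measure all errors relative to $\delta$, which allows columns to be arbitrarily close to each other.

\begin{lemma}\label{lem:core}
Suppose that $\delta>0$ on $\mathcal U$, and that $\eta,\lambda,B\ge0$ satisfy the following.
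\begin{itemize}
\item[(a)] Every $S\in\mathcal S$ contains an atom $u$ with $\ip{d-u}{y_S}\le\eta\,\delta(u)$.
\item[(b)] $\|u-v\|^2\le\lambda(\delta(u)+\delta(v))$ for all $u,v\in\mathcal U$ on distinct columns.
\item[(c)] $\ip{d-u}{y_S}\le B\,\delta(u)$ for all $u\in\mathcal U$ and $S\in\mathcal S$.
\end{itemize}
Then $t\le\lambda+\eta+pB$.
\end{lemma}

\begin{proof}
We may assume $t>pB$. Fix $u\in\mathcal U$. By \eqref{eq:mean}, $\E\ip{d-u}{y_S}=t\delta(u)$. By (c), the messages which use the column of $u$ contribute at most $pB\delta(u)$ to this mean. Hence some message $S(u)\in\mathcal S$ avoids that column and satisfies
\begin{equation}
\ip{d-u}{y_{S(u)}}\ge(t-pB)\,\delta(u). \label{eq:insert}
\end{equation}
Let $u^+\in S(u)$ be an atom given by (a).

The map $u\mapsto u^+$ on the finite set $\mathcal U$ has a cycle $u_0,u_1,\dots,u_m=u_0$. Put $S_i=S(u_{i-1})$. Then $S_i$ contains $u_i$ and avoids the column of $u_{i-1}$. From \eqref{eq:insert} and (a),
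\[
\ip{u_i-u_{i-1}}{y_{S_i}}\ge(t-pB)\delta(u_{i-1})-\eta\,\delta(u_i).
\]
Summing over the cycle, and using Lemma~\ref{lem:cycle} and (b), we get
\[
(t-pB-\eta)\sum_{i=1}^m\delta(u_i)\le\lambda\sum_{i=1}^m\delta(u_i).
\]
The sum is positive, so the claim follows.
\end{proof}

\section{Performance Limits of the Decoding Algorithms}\label{sec:limits}

\subsection{Match and Decode Algorithm}

Our first limit holds for an arbitrary dictionary.

\begin{theorem}\label{thm:mad}
Let $\lambda=\min\{2,\frac{1+\mu}{1-\mu}\}$, with $\lambda=2$ if $\mu=1$. For every dictionary $A$ and every integer $K$ with $2\le K\le K^*(A)$,
\begin{equation}
\frac{cK}{W}\le\lambda+\frac{K^2W}{L-1}. \label{eq:main}
\end{equation}
In particular, if $N\to\infty$ and $L/N^{3/2}\to\infty$, then
\[
K^*(A)\le(\lambda+o(1))\sqrt n\le(2+o(1))\sqrt n .
\]
\end{theorem}

\begin{proof}
Put $t=cK/W$ and $p=KW/(L-1)$, so that \eqref{eq:main} reads $t\le\lambda+pK$. If $p>1$, this holds because $t\le K$. Otherwise Lemma~\ref{lem:ens} applies, since $tN/(c(L-N))=p\ge K/(L-1)$. We check the hypotheses of Lemma~\ref{lem:core} with $\eta=0$ and $B=K$.

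MAD decodes all messages of sparsity one, so distinct atoms are distinct vectors and $\delta>0$ on $\mathcal U$. For $S\in\mathcal S$, the first atom selected by MAD lies in $S$ and scores at least as much as $d$. This gives (a).

For $u\in\mathcal U$, consider the message $\{d,-u\}$. Both of its atoms have score $\delta(u)$ against the codeword $d-u$. As MAD selects one of them first,
\begin{equation}
\ip{d-u}{v}\le\delta(u)\quad\text{for every atom }v. \label{eq:acute}
\end{equation}
Summing over $v\in S$ gives (c). Also, \eqref{eq:acute} says that $\ip{d-u}{d-v}\ge0$, and hence
\[
\|u-v\|^2\le\|d-u\|^2+\|d-v\|^2=2(\delta(u)+\delta(v)).
\]
For $u,v\in\mathcal U$ on distinct columns we also have $\|u-v\|^2\le2(1+\mu)$ and $\delta(u)+\delta(v)\ge2(1-\mu)$. This gives (b), and Lemma~\ref{lem:core} yields \eqref{eq:main}.

For the last claim, fix $\epsilon>0$ and take $K=\lceil(\lambda+\epsilon)\sqrt n\rceil$. The left side of \eqref{eq:main} is $\lambda+\epsilon+o(1)$, and the right side is $\lambda+O(N^{3/2}/L)$. Thus $K>K^*(A)$ for large $N$.
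\end{proof}

Theorem~\ref{thm:mad} covers the size $L\approx N^2$ used in \cite{sinha}. Its proof uses only the first decision of MAD, so no change to the later iterations can help unless it revises that decision.

\subsection{Parallel MAD Algorithm}

PMAD is designed to protect the first decision. We show that it meets the same limit when the coherence is small. The next theorem also needs fewer columns, and it applies to each sparsity separately.

\begin{theorem}\label{thm:pmad}
Let $N\ge16$, $\mu<1$ and $0<\epsilon\le1$. Put $t=\frac{1+3\mu}{1-\mu}+\epsilon$, and suppose that
\begin{equation}
\frac LN\ge1+\frac{4t(t+8)}{c\,\epsilon\,(1-\mu)}. \label{eq:red}
\end{equation}
Then for every integer $K$ with $tW/c\le K\le N$, some message of sparsity exactly $K$ is not decoded by PMAD, for any number of paths.
\end{theorem}

\begin{proof}
If a path of PMAD outputs $S$, then its first two decisions are atoms $b,u\in S$ with the following property:
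\begin{itemize}
\item[(P)] $b$ maximizes $\ip{\cdot}{y_S}$ among the atoms on its own column, and $u$ maximizes $\ip{\cdot}{y_S-b}$ among the atoms on all other columns.
\end{itemize}
Suppose that every message of sparsity $K$ has such a pair. Put $p=tN/(c(L-N))$. Since $K\le N$, we have $p\ge K/(L-1)$, and \eqref{eq:red} gives
\begin{equation}
p\le\frac{\epsilon(1-\mu)}{4t+32}\le\frac1{32}. \label{eq:p}
\end{equation}
By Lemma~\ref{lem:ens}, there is a $(t,p)$-ensemble of minimum energy. On $\mathcal U$ we have $\delta\ge1-\mu$, so (b) holds with $\lambda=(1+\mu)/(1-\mu)$. By (P),
\[
\ip{d-u}{y_S}\le\ip{d-u}{b}\le2\mu ,
\]
so (a) holds with $\eta=2\mu/(1-\mu)$.

To obtain (c), let $H$ be the maximum of $\ip{v}{y_S}$ over all atoms $v$ and all $S\in\mathcal S$. By symmetry, all these scores lie in $[-H,H]$. Fix $v$ and $S$ attaining the maximum. Some $v_0\in S$ has $\ip{v_0}{y_S}\ge H-2$: by (P), we can take $v_0=b$ if $v$ is on the column of $b$, and $v_0=u$ otherwise.

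Draw $S'$ from the ensemble and $v'$ uniformly from $S'$, and put
\[
F=\ip{v_0-v'}{y_S-y_{S'}}.
\]
The message $S'$ uses the column of $v_0$ with probability at most $p$. The atom $v'$ falls on one of the $K$ columns of $S$ with probability at most $K\cdot p/K=p$. If neither happens, Lemma~\ref{lem:cycle} with $m=2$ gives $F\le\|v_0-v'\|^2\le4$. In all cases $F\le4H$. Hence $\E F\le4+8pH$.

On the other hand, $\E v'=td/K$, and $\E\ip{v'}{y_{S'}}=\E\|y_{S'}\|^2/K\ge0$. Therefore
\begin{align*}
\E F&\ge\ip{v_0}{y_S}-\frac tK\ip{d}{y_S}-t\ip{v_0}{d}\\
&\ge H-2-\frac{tH}{K}-t .
\end{align*}
Since $t/K\le1/\sqrt N\le1/4$ and $8p\le1/4$, the two bounds give $H\le2t+12$. As $\ip{d-u}{y_{S'}}\le2H$ for all $u\in\mathcal U$ and $S'\in\mathcal S$, condition (c) holds with $B=(4t+24)/(1-\mu)$.

Lemma~\ref{lem:core} now gives $\epsilon=t-\lambda-\eta\le pB$. This contradicts \eqref{eq:p}.
\end{proof}

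If $\mu\to0$ and $L/N\to\infty$, we may take $\epsilon=\sqrt{N/L}$. Then MAD and PMAD fail at every sparsity from $(1+o(1))\sqrt n$ to $N$.

\section{Dictionary Matrix Construction}\label{sec:dict}

\subsection{Random Selection of Columns}

The factor $2$ in the denominator of \eqref{eq:source} arises because interference can both raise a wrong score and lower the correct ones. We remove the second effect by discarding columns at random. Let $\nu$ be the largest inner product between atoms on distinct columns. Then $0<\nu\le\mu$, and all such inner products lie in $[-\nu,\nu]$.

A direct union bound over all harmful messages is not available, so we group them by short samples. This uses Maurey's empirical method \cite{pisier} and the fingerprint idea of Kleitman and Winston \cite{kleitman}.

\begin{theorem}\label{thm:thin}
Let $0<\epsilon<1$ and $\nu\le\epsilon^5/(2000\ln^2(9L))$. Then $A$ has a sub-dictionary with at least $\lfloor\epsilon^2L/4\rfloor$ columns on which MAD decodes every message of sparsity at most $(1-\epsilon)/\nu$. This holds for SFE, and for SSE with any partition.
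\end{theorem}

\begin{proof}
Call a message $S$ of sparsity $k$, with $1\le k\le(1-\epsilon)/\nu$, \emph{weak} if $\|y_S\|^2\le(1-\epsilon)k$. The scores of the atoms of $S$ add up to $\|y_S\|^2$. So if $S$ is not weak, one of them exceeds $1-\epsilon\ge k\nu$. Every atom outside $S$ has score at most $k\nu$, because distinct atoms on one column have non-positive inner product. The decision of MAD is then correct, and the new residual is the codeword of a smaller message. It thus suffices to find a sub-dictionary with no weak message.

Put $\sigma(u,v)=\ip{u}{v}/\nu$ for atoms on distinct columns, and $\sigma(u,v)=0$ otherwise. Extend $\sigma$ bilinearly to weightings of the atoms. For a probability distribution $q$ on atoms, let $\hat q\in\mathbb R^L$ be the induced distribution on columns. Then
\begin{equation}
0\le\Big\|\sum_u q(u)\,u\Big\|^2\le\nu\,\sigma(q,q)+\|\hat q\|^2. \label{eq:psd}
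\end{equation}
Let $q_S$ be uniform on $S$. We have $\|y_S\|^2=k+k^2\nu\,\sigma(q_S,q_S)$, so a weak message has $-1\le\sigma(q_S,q_S)\le-\epsilon/(k\nu)$. Consequently
\begin{equation}
\sigma(q_S,q_S)\le-\epsilon,\qquad k\ge\epsilon/\nu. \label{eq:weak}
\end{equation}

Let $m=\lceil128\,\epsilon^{-2}\ln(9L)\rceil$. Draw a list $Z$ of $m$ independent atoms from $q_S$, and let $q_Z$ be its empirical distribution. There are at most $4L$ atoms. By Hoeffding's inequality, with probability at least $1-8Le^{-m\epsilon^2/128}>0$,
\begin{equation}
|\sigma(v,q_S-q_Z)|\le\epsilon/8\quad\text{for every atom }v. \label{eq:sample}
\end{equation}
Assign one such list to each weak message. This divides the weak messages into at most $(4L)^m$ classes.

Fix a class, and let $\mathcal Q$ be the convex hull of its distributions $q_S$. For $q\in\mathcal Q$ and $S$ in the class, \eqref{eq:sample} gives $|\sigma(v,q-q_S)|\le\epsilon/4$ for every $v$. Hence
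\[
\sigma(q,q)=\sigma(q_S,q_S)+\sigma(q+q_S,q-q_S)\le-\epsilon/2,
\]
and $\|\hat q\|^2\ge\epsilon\nu/2$ by \eqref{eq:psd}. Let $h$ be the point of smallest norm in the convex set $\{\hat q:q\in\mathcal Q\}$. Then $\ip{h}{\hat q_S}\ge\|h\|^2\ge\epsilon\nu/2$ for every $S$ in the class. By \eqref{eq:weak}, the columns of each such $S$ have total $h$-weight at least $k\epsilon\nu/2\ge\epsilon^2/2$. Again by \eqref{eq:weak}, the entries of the probability vector $h$ are at most $\nu/\epsilon$.

Now keep each column independently with probability $\epsilon^2/4$. If a message of the class survives, then the kept $h$-weight is at least twice its mean $\epsilon^2/4$. By the Chernoff bound, this has probability at most $\exp(-\epsilon^3/(12\nu))$. So some weak message survives with probability at most
\[
(4L)^m e^{-\epsilon^3/(12\nu)}\le e^{(129-166)\epsilon^{-2}\ln^2(9L)}<\tfrac12 .
\]
The number of kept columns is binomial, and it is at least $\lfloor\epsilon^2L/4\rfloor$ with probability at least $1/2$. Some outcome therefore has both properties.
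\end{proof}

\subsection{Mutually Unbiased Bases}

We apply Theorem~\ref{thm:thin} to the MUB dictionary of \cite{sinha}.

\begin{corollary}\label{cor:mub}
Let $\epsilon\in(0,1)$ be fixed, or let $\epsilon=1/\ln n$. For BPSK and for QPSK, and for every sufficiently large power $n$ of $4$, there is a dictionary with
\[
\mu=1/\sqrt N,\qquad\|A\|^2\le N,\qquad L\ge\lfloor\epsilon^2N^2/8\rfloor
\]
on which MAD decodes every message of sparsity at most $(1-\epsilon)\sqrt n$, for SFE and for SSE.
\end{corollary}

\begin{proof}
Put $D=n/2$, an odd power of $2$. There are $D$ mutually unbiased bases of $\mathbb C^D$ with entries in $\{\pm1,\pm\mathrm i\}/\sqrt D$ \cite{wootters,calderbank}. For columns in distinct bases, $Da_l^*a_k=x+\mathrm iy$ with integers $x,y$ such that $x^2+y^2=D$. If $4$ divides $x^2+y^2$, then $x$ and $y$ are even. Repeated halving leads to $x^2+y^2=2$, so the original integers satisfy $|x|=|y|=\sqrt{D/2}$. For QPSK we thus have $N^2$ columns with $\nu=1/\sqrt n$.

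For BPSK, regard the vectors $a_k$ and $\mathrm ia_k$ as $n^2/2$ columns in $\mathbb R^n$. They form $n/2$ orthonormal bases with $\mu=\nu=1/\sqrt n$. This is the known passage between complex and real Kerdock line sets \cite{calderbank}.

In both cases, the hypothesis of Theorem~\ref{thm:thin} holds for large $n$. The resulting sub-dictionary lies in a union of at most $N$ orthonormal bases, so $\|A\|^2\le N$.
\end{proof}

With $\epsilon=1/\ln n$, these dictionaries have $N^{2-o(1)}$ columns, and Theorem~\ref{thm:mad} shows that $K^*(A)=(1+o(1))\sqrt n$. By Theorem~\ref{thm:pmad}, no dictionary with $\mu\to0$ and $L/N\to\infty$ does better asymptotically, even with PMAD. In comparison, \eqref{eq:source} gives about $\sqrt n/2$ for BPSK and $\sqrt n/(2\sqrt2)$ for QPSK.

\section{Application to Sub-block Structure Encoding}\label{sec:sse}

Theorem~\ref{thm:mad} does not extend to SSE, since sub-blocks can be placed in orthogonal subspaces. Fix $\epsilon$, and take a dictionary from Corollary~\ref{cor:mub} with $N_0$ rows. Split it into $\lfloor(1-\epsilon)\sqrt{N_0}/c\rfloor$ sub-blocks of nearly equal size, and form the block diagonal matrix with $g$ copies of it. Then $N=gN_0$, $\mu=1/\sqrt{N_0}$ and $\|A\|^2=O(L/N)$. In each copy with a non-zero residual, every atom of largest score is correct. So MAD decodes all SSE messages, at sparsity
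\begin{equation}
K=(1-\epsilon-o(1))\,\mu\sqrt{Nn} \label{eq:sum}
\end{equation}
as $N_0\to\infty$. For example, $N_0\approx N^{0.6}$ gives $L$ of order $N^{1.6}$ and $K$ of order $N^{0.7}$.

We show that \eqref{eq:sum} is the best possible among dictionaries of this spectral norm. The constellation of each sub-block may be rotated, as in the offset QPSK scheme of \cite{sinha}.

\begin{theorem}\label{thm:sse}
Fix $\epsilon>0$. Let $N\to\infty$, $L/N\to\infty$ and $\|A\|^2=O(L/N)$. Partition the columns into $K$ sub-blocks, each with at least $L/(2K)$ columns and, for QPSK, with an arbitrary phase offset. If
\[
(1+\epsilon)\,\mu\sqrt{Nn}\le K=o(N/\ln N),
\]
then for large $N$, MAD fails on some SSE message.
\end{theorem}

\begin{proof}
Let $\omega_k\le2K/L$ be the reciprocal of the size of the sub-block of column $k$, and put $\Sigma=\sum_k\omega_ka_ka_k^*$. Then $\mathrm{tr}\,\Sigma=\sum_k\omega_k=K$ and $\|\Sigma\|=O(K/N)$. Both $\|\Sigma\|$ and $\mu$ are $o(1/\ln N)$. Since
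\[
\sum_k\omega_k\,a_k^*\Sigma a_k=\mathrm{tr}\,\Sigma^2\ge K^2/N,
\]
some column $j$ has $a_j^*\Sigma a_j\ge K/N$. Let $d$ be an atom on this column.

Put $\theta=(1+\epsilon)N/K$, so that $\theta\mu\le c$. Independently in each sub-block, choose a column $k$ uniformly. Give it a random symbol with mean $\theta a_k^*d$ if $k\ne j$, and with mean zero if $k=j$. Let $u_1,\dots,u_K$ be the resulting atoms and $y$ their sum. Then
\[
z=\E y=\theta(\Sigma d-\omega_jd)
\]
satisfies $\|z\|=O(1)$ and $\ip{d}{z}\ge1+\epsilon-o(1)$. The variance of $\ip{d}{y}$ is at most $\|\Sigma\|=o(1)$, and $\omega_j=o(1)$. So with probability $1-o(1)$, column $j$ is unused and $\ip{d}{y}\ge1+\epsilon/2$.

The score of a correct atom is
\begin{align*}
\ip{u_s}{y}={}&1+\ip{u_s}{z}-\ip{u_s}{\E u_s}\\
&+\sum_{r\ne s}\ip{u_s}{u_r-\E u_r}.
\end{align*}
We have $\E\sum_s\ip{u_s}{z}^2\le z^*\Sigma z=o(1)$, so $\max_s|\ip{u_s}{z}|\to0$ in probability. For each unit vector $e$ we have $\ip{e}{\E u_s}^2\le\E\ip{e}{u_s}^2\le\|\Sigma\|$, so $\|\E u_s\|=o(1)$ uniformly in $s$. Given $u_s$, the last sum has independent centered terms bounded by $2\mu$, with total variance at most $\|\Sigma\|$. By Bernstein's inequality, it exceeds $\epsilon/8$ with probability $o(1/N)$.

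A union bound over $s$ shows that, with probability $1-o(1)$, every correct atom has score at most $1+\epsilon/4$. When the decoy also has score at least $1+\epsilon/2$, the first decision of MAD is wrong.
\end{proof}

For the full MUB dictionary with QPSK, the bound is $(1+\epsilon)\sqrt{2N}$. Thus no balanced partition and no choice of phase offsets improves \eqref{eq:source} for this dictionary by more than a factor of $2\sqrt2+o(1)$.

\section{Conclusions}\label{sec:conc}

In this paper, we studied how far the noiseless guarantee of MAD can be improved for BPSK and QPSK. For SFE, the largest guaranteed sparsity is at most $(2+o(1))\sqrt n$ on every dictionary with $L/N^{3/2}\to\infty$. When $\mu\to0$ and $L/N\to\infty$, it is at most $(1+o(1))\sqrt n$, even with parallel search, and subsets of MUB attain this value. For SSE, under the assumptions of Theorem~\ref{thm:sse}, the sharp limit is $\mu\sqrt{Nn}$. We have not determined whether dictionaries of non-vanishing coherence can reach a constant between $1$ and $2$ for SFE. It also remains to find an explicit selection of columns that attains $\sqrt n$, and to obtain useful bounds at lengths $N\le128$.

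\appendix[Proof of Lemma~\ref{lem:flat}]

First suppose that every $N$ columns are linearly independent. On the hyperplane $\sum_ks_k=0$ in $\mathbb R^L$, consider
\[
\Phi(s)=\ln\det\Big(\sum_ke^{s_k}a_ka_k^*\Big).
\]
By the Cauchy--Binet formula, $\Phi(s)$ is at least a constant plus the sum of the $N$ largest coordinates of $s$. As $N<L$, this sum tends to infinity with $\|s\|$ on the hyperplane. So $\Phi$ has a minimizer $s$, and all its partial derivatives are equal there.

Let $C$ have columns $e^{s_k/2}a_k$, and let $P=C^*(CC^*)^{-1}C$. This is an orthogonal projection of rank $N$, and $\partial\Phi/\partial s_k=P_{kk}$. Hence $P_{kk}=\ell:=N/L$ for all $k$. It follows that, for every $j$,
\[
|P_{kj}|\le\ell,\qquad\sum_{k\ne j}|P_{kj}|^2=\ell(1-\ell).
\]
Choose $j$ with $s_j$ largest. Column $j$ of the identity $CP=C$ gives $a_j=\sum_{k\ne j}w_ka_k$, where
\[
w_k=e^{(s_k-s_j)/2}\,\frac{P_{kj}}{1-\ell}.
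\]
Both $\max_k|w_k|$ and $\sum_k|w_k|^2$ are at most $\ell/(1-\ell)=N/(L-N)$. The Cauchy--Schwarz inequality gives $\sum_k|w_k|\le W$.

An arbitrary dictionary is a limit of dictionaries of the above kind. Along a subsequence, the index $j$ is constant and the bounded vectors $w$ converge. The limit has all three properties. \hfill$\square$

\end{document}
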